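# ON THE NUMBER OF FALSE ATOMS IN $\ell_1$ RECOVERY UNDER AN $\ell_\infty$ CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be an $(n,m)$ matrix and $b=AX_0+w$, where $X_0$ has $p$ nonzero components. We ask how many wrong columns are selected when $\|X\|_1$ is minimized subject to $\|AX-b\|_\infty\le\rho$. Suppose that the noise is generic and that, for all signs on a fixed fraction of the supports, the solution is unique, has the true signs on the true columns and uses at most $f\le p$ others. We prove that $n$ must then be at least of order $p\,(m/p)^{(p-f)/(p+f)}$, whatever the matrix. For fixed $p$ this order is attained, in small noise and on all but an arbitrarily small fraction of the supports. When $f<p$ it is attained by matrices of arbitrarily small fixed coherence. The lower bound extends to all polyhedral constraints on the residual, with the number of inequalities in place of $n$.

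**Keywords:** Sparse representations, linear programming, support recovery, upper bound theorem.

## 1. INTRODUCTION

Let $A$ be a real $(n,m)$ matrix, whose columns $a_j$ we call atoms. One observes $b=AX_0+w$, where $X_0$ has $p$ nonzero components and $w$ is a noise, and wants to know which atoms were used. For atoms of unit euclidean norm, Fuchs (2003, 2004) showed that if

$$p<\frac12\Big(1+\frac1M\Big),\qquad M=\max_{i\ne j}|a_i^Ta_j|, \tag{1}$$

then, for $w=0$ and small $h$, the solution of

$$\min_X\ \tfrac12\|AX-b\|_2^2+h\|X\|_1 \tag{QP}$$

has exactly the support and signs of $X_0$. This persists in small noise (Fuchs, 2005; Tropp, 2006), and (1) can be met with $n=O(p^2\log m)$ rows.

The paper (Fuchs, 2003) closes with a second way to handle noise, the extended linear program

$$\min_X\ \|X\|_1\quad\text{subject to:}\quad \|AX-b\|_\infty\le\rho. \tag{ELP}$$

Does (ELP) also identify the atoms of a good dictionary? If it does not, how many false atoms must one accept?

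This criterion is natural for quantized data (Jacques et al., 2011), and its estimation error can be controlled with $O(p\log(m/p))$ rows (Dirksen et al., 2018). The closest work on the support of its solution is that of Degraux et al. (2016). For a given signal in small noise, they describe this support by means of the dual vector of least $\ell_1$ norm, and they observe in simulations that it is usually too large. We know of no earlier bound on the excess that holds for all dictionaries.

A *pattern* is a pair $(S,s)$ with $|S|=p$ and $s\in\{\pm1\}^S$. Fix $A$, $\rho$ and $w$. We call the pattern *$f$-retrieved* if, for at least one $X_0$ with support $S$ and signs $s$:

- the solution $X^*$ is unique and has the signs $s$ on $S$;
- $X^*$ has at most $f$ nonzero components outside $S$.

A support is *$f$-retrieved* if all its $2^p$ patterns are. The noise is *generic* if it avoids a finite union of proper affine subspaces, specified in section 2. A noise with a density, however weak or strong, is almost surely generic.

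**Theorem 1.** *Let $A$ be arbitrary, $w$ generic, $1\le p\le m$ and $0\le f\le p$. Put $N=2n$. The number of supports of size $p$ that are $f$-retrieved by (ELP) is at most*

$$\sum_{k=0}^f\binom{N}{p+k}\binom{2m}{k}. \tag{2}$$

*If they form a fraction $\theta$ of all supports of that size, then*

$$N\ \ge\ \frac{\theta^{1/p}}9\;p\,\Big(\frac mp\Big)^{\frac{p-f}{p+f}}. \tag{3}$$

*Both statements remain true when the constraint of (ELP) is replaced by any $N$ linear inequalities on the residual $b-AX$.*

**Theorem 2.** *Fix integers $0\le f<p$ and numbers $\varepsilon,\mu\in(0,1)$. There is a constant $C$ such that, for all large $m$, some matrix with $m$ atoms of unit norm, coherence $M\le\mu$ and*

$$n\le C\,m^{\frac{p-f}{p+f}}$$

*rows has the following property. For a fraction at least $1-\varepsilon$ of the supports $S$ of size $p$, for every $X_0$ with support $S$, and whenever*

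$$\|w\|_\infty\le m^{-C}\rho,\qquad 0<\rho\le m^{-C}\min_{i\in S}|X_{0,i}|,$$

*the solution of (ELP) is unique, has the signs of $X_0$ on $S$, and has exactly $f$ other nonzero components.*

The exponent $(p-f)/(p+f)$ is therefore exact. For signals made of three atoms, accepting $0$, $1$ or $2$ false atoms requires a number of rows of order $m$, $m^{1/2}$ or $m^{1/5}$. These orders are the same among matrices that satisfy (1), on which (QP) returns no false atom in small noise.

We also prove two complements for fixed $p$ and generic noise. If $n=m^{o(1)}$, almost no pattern is retrieved with fewer than $p$ false atoms, so that (ELP) at best doubles the size of the representation. For Gaussian matrices the exponent is at least $p/(p+f)$, so they are not optimal when $f\ge1$.

Theorem 1 rests on the fact that every retrieved support has a choice of signs for which all the true weights are underestimated. For these signs, the false atoms are exactly the ascending edges at a vertex of a polytope of dimension at most $p+f$. Vertices with few ascending edges are rare, by an inequality of McMullen (1970). The use of polytopes in $\ell_1$ recovery is classical (Donoho, 2005; Plumbley, 2007), and Sepehri and Harris (2015) applied McMullen's bound on the number of faces to the models accessible to (QP). Counting all vertices in that way gives the first complement. The exact exponent comes from counting them according to their ascending edges.

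## 2. THE CRITERION

Let $U$ be an $(N,n)$ matrix and $c\in\mathbb R^N$. We consider

$$\min_X\ \|X\|_1\quad\text{subject to:}\quad U(b-AX)\le c, \tag{PLP}$$

and define retrieval for it as above. Two cases are of special interest.

$\diamond$ If the rows of $U$ are those of $I$ and $-I$, and $c=\rho\mathbf 1$, this is (ELP), with $N=2n$.

$\diamond$ If they are those of $A^T$ and $-A^T$, and $c=h\mathbf 1$, this is the Dantzig selector (Candès and Tao, 2007), with $N=2m$. Its constraint is that of the dual of (QP).

We write $U_R$ for the rows of $U$ in a set $R$, and $A_T$ for the columns of $A$ in a set $T$. The noise is *generic* if

$$c_R-U_Rw\notin\operatorname{range}(U_RA_T)\quad\text{whenever}\quad \operatorname{rank}(U_RA_T)<\operatorname{rank}U_R=|R|. \tag{4}$$

Each such pair $(R,T)$ excludes a proper affine subspace, since $U_R$ is onto.

It is convenient to take the error $y=X_0-X$ as the variable. Its feasible set

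$$\mathcal Y=\{y:\ U(Ay+w)\le c\}$$

does not depend on $X_0$. For a pattern $(S,s)$, define the concave function

$$F_s(y)=s^Ty_S-\|y_{S^c}\|_1 .$$

**Lemma 1.** *The pattern $(S,s)$ is $f$-retrieved if and only if $F_s$ has a unique maximizer $y$ on $\mathcal Y$, and $y$ has at most $f$ nonzero components outside $S$. In that case $X^*=X_0-y$ for every $X_0$ with this pattern such that $|X_{0,i}|>|y_i|$ on $S$.*

*Proof.* One has $\|X_0-y\|_1\ge\|X_0\|_1-F_s(y)$, with equality if $X_0-y$ has the signs $s$ on $S$. This proves sufficiency and the last assertion. If the pattern is retrieved, equality holds in a neighborhood of $y=X_0-X^*$. This point is then a strict local maximizer of a concave function on a convex set, hence its unique maximizer. $\square$

Some assumption like (4) is needed. Take $w=0$ and, as atoms, $2^{n-1}$ vectors of $\{\pm n^{-1/2}\}^n$, no two of them opposite. For (ELP) and $S=\{i\}$, one has $F_s(y)\le s\,a_i^TAy\le\rho\sqrt n$ on $\mathcal Y$, and the value $\rho\sqrt n$ is reached at a single $y$, supported on $S$. Every atom is thus $0$-retrieved. By (2), an arbitrarily weak generic noise leaves at most $2n$ of them with this property.

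## 3. OPTIMALITY CONDITIONS FOR (PLP)

The next two statements follow from linear programming duality and are proved in the appendix.

**Lemma 2 (necessary conditions).** *Let $w$ be generic. Suppose that (PLP) has a unique solution $X^*$, whose support $T$ contains that of $X_0\ne0$. Put $y=X_0-X^*$ and $\sigma=\operatorname{sign}X_T^*$. There are a set $R$ of $|T|$ constraints and a vector $\lambda\in\mathbb R^R$ such that $U_RA_T$ is invertible and*

$$U_RA_Ty_T=c_R-U_Rw,\qquad y_j\ne0\ \text{ for } j\in T, \tag{5}$$

$$\lambda^TU_Ra_j=\sigma_j\ \text{ for } j\in T,\qquad |\lambda^TU_Ra_j|<1\ \text{ for } j\notin T. \tag{6}$$

**Lemma 3 (sufficient conditions).** *Let $T\supset S$ and let $U_RA_T$ be square and invertible. Let $y\in\mathcal Y$ vanish outside $T$, be nonzero on $T\setminus S$, and make the constraints in $R$ tight. Suppose that $d=U_R^T\lambda$, where all the components of $\lambda$ are positive, satisfies*

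$$a_i^Td=s_i\ \text{ on } S,\qquad a_j^Td=-\operatorname{sign}y_j\ \text{ on } T\setminus S,\qquad |a_j^Td|<1\ \text{ outside } T.$$

*Then $y$ is the unique maximizer of $F_s$ on $\mathcal Y$.*

Condition (6) is the separability condition of (Fuchs, 2003) with one further requirement. The separating vector $U_R^T\lambda$ may use only as many constraints as there are selected atoms.

## 4. THE COUNTING BOUND

We prove Theorem 1 for (PLP).

**Choosing the signs.** Let $S$ be $f$-retrieved. For each $s$, let $y^s$ be the maximizer given by Lemma 1. Choose $s$ so that $F_s(y^s)$ is as large as possible. If $s'$ is obtained by reversing $s_i$, then

$$F_s(y^s)\ \ge\ F_{s'}(y^{s'})\ \ge\ F_{s'}(y^s)\ =\ F_s(y^s)-2s_iy_i^s .$$

Hence $s_iy^s_i\ge0$ for all $i\in S$. Apply Lemma 2 to this pattern and write $y=y^s$. By (5) these inequalities are strict. Outside $S$ one has $y_j=-X_j^*$. Therefore

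$$\sigma_jy_j>0\ \text{ for } j\in S,\qquad \sigma_jy_j<0\ \text{ for } j\in T\setminus S. \tag{7}$$

We have attached to $S$ a number $k=|T\setminus S|\le f$, a set $R$ of $p+k$ constraints, and a vector $\lambda$.

**Counting the supports attached to one set $R$.** Fix $R$, with $|R|=p+k$, and put

$$K_R=\{\lambda\in\mathbb R^R:\ |\lambda^TU_Ra_j|\le1\ \text{ for all } j\},\qquad \gamma=c_R-U_Rw .$$

Neither depends on $S$. If some support is attached to $R$, then $U_RA$ has full row rank. So $K_R$ is a bounded polytope of dimension $p+k$, defined by $2m$ inequalities.

By (6), the vector $\lambda$ attached to $S$ is a vertex of $K_R$ at which exactly $p+k$ inequalities are tight, namely $\sigma_j\lambda^TU_Ra_j\le1$ for $j\in T$. Releasing the $j$-th one gives an edge, with direction $\xi$ defined by

$$\sigma_j\xi^TU_Ra_j=-1,\qquad \xi^TU_Ra_i=0\ \text{ for } i\in T\setminus\{j\}.$$

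By (5), $\gamma^T\xi=-\sigma_jy_j$. In view of (7), the linear form $\gamma$ increases along the $k$ edges of the false atoms and decreases along the $p$ edges of the true ones. In particular the vertex determines $S$.

We now use the following result (McMullen, 1970; see Ziegler, 1995, chapter 8). Consider a simple polytope of dimension $r$ with $\phi$ facets, and a linear form that is constant on no edge. The number $h_k$ of vertices with exactly $k$ ascending edges satisfies

$$h_k=h_{r-k},\qquad h_k\le\binom{\phi-r+k-1}{k}\qquad(0\le k\le r). \tag{8}$$

A small generic change of its $2m$ right-hand sides makes $K_R$ simple. The vertices that we are counting persist, with the same tight inequalities and edge directions. A small change of $\gamma$ then makes it nonconstant on all edges, and preserves the signs found above. By (8), at most $\binom{2m}{k}$ supports are attached to $R$. Summing over $R$ and $k$ gives (2).

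**Deducing (3).** Put $x=m/p\ge1$, $\alpha=(p-f)/(p+f)$ and $u=eN/(p\,x^\alpha)$. For $k\le f$ one has $\alpha(p+k)\le p-k$, so that

$$\binom N{p+k}\le\Big(\frac{eN}p\Big)^{p+k}\le u^{p+k}x^{p-k},\qquad \binom{2m}k\le\frac{(2px)^k}{k!}.$$

The sum (2) is thus at most $x^p(ue^{2u})^p$. Since $\binom mp\ge x^p$, we get $\theta^{1/p}\le ue^{2u}$. Either $u>1/3$ or $e^{2u}<2$, and in both cases $u\ge\theta^{1/p}/3$. As $3e<9$, this completes the proof of Theorem 1. $\square$

The choice of signs required all the patterns on $S$ to be retrieved. For individual patterns we have the following bound.

**Proposition 1.** *Fix $p$, and let $A$, $U$ and $c$ be arbitrary. The fraction of patterns that are $(p-1)$-retrieved for at least one generic noise is $O(N^{2p-1}/m)$, with a constant depending only on $p$.*

*Proof.* By Lemma 2, such a pattern is specified by a set $R$ of size $r\le2p-1$, a vertex of $K_R$ with exactly $r$ tight inequalities, and a choice of $p$ of these. The polytope $K_R$ does not depend on the noise. The same perturbation and both parts of (8) show that it has $O(m^{\lfloor r/2\rfloor})=O(m^{p-1})$ such vertices. It remains to divide $O(N^{2p-1}m^{p-1})$ by $2^p\binom mp$. $\square$

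**Remark.** For $f=0$, bound (2) shows that a criterion (PLP) that retrieves all supports of size $p$ exactly, in generic noise, needs $N\ge m$ inequalities. Under (1), the Dantzig selector does so in small noise with $N=2m$. This is an instance of its known agreement with (QP) (Asif and Romberg, 2010), and follows from Lemma 3. Take $T=S$, $G=A_S^TA_S$, the constraints $s_ia_i^T(b-AX)\le h$, and

$$y_S=G^{-1}(hs-A_S^Tw),\qquad d=A_SG^{-1}s .$$

Here $d$ is the separating vector of (Fuchs, 2003), and $\lambda_i=s_i(G^{-1}s)_i$ is positive because $(p-1)M<1/2$. The number of constraints of the Dantzig selector is thus optimal within a factor two.

## 5. A DICTIONARY THAT ATTAINS THE BOUND

We prove Theorem 2. Put $q=p+f$. To reach (2), one set of $q$ rows must serve about $m^f$ supports. We shall locate $f$ of the true atoms by tuning the weights of the rows, at the price of one false atom each. The other $p-f$ atoms will be located by the choice of the rows, each row giving one digit of each of their addresses.

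**The atoms.** Let $J=\lceil p^2/\varepsilon\rceil$. Split the $m$ indices into $J$ groups whose sizes differ by at most one, and put

$$L=\lceil m/J\rceil,\qquad B=\lceil L^{1/q}\rceil,\qquad \delta=\frac1{4pL^4}.$$

Number the indices of each group consecutively from $1$, and let $t(j)\le L$ be the position of $j$ in its group. Give each index an address $(\pi_1(j),\dots,\pi_q(j))\in\{1,\dots,B\}^q$, with distinct addresses within a group.

Call a support *regular* if its elements lie in distinct groups and none is the last of its group. The fraction of supports that are not regular is at most $\binom p2/J+pJ/m$, which is below $\varepsilon$ for large $m$.

**The main rows.** A *block* consists of $p$ groups $g_1<\dots<g_p$ and signs $s_1=1,\ s_2,\dots,s_p\in\{\pm1\}$. Each block has one row for every type $l\in\{1,\dots,q\}$ and every $z=(z_{f+1},\dots,z_p)\in\{1,\dots,B\}^{p-f}$. This row vanishes outside the $p$ groups. At an index $j$ of $g_\nu$ it equals $s_\nu(1+\delta E)$, where

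$$\text{for }\nu\le f:\qquad E=\begin{cases}-t(j)^2&\text{if } l=\nu,\\ 2L\,t(j)-t(j)^2&\text{if } l=p+\nu,\\ 0&\text{otherwise,}\end{cases}$$

$$\text{for }\nu>f:\qquad E=1_{\{l=\nu\}}-(\pi_l(j)-z_\nu)^2 .$$

In all cases $|E|\le L^2$, so the entries are at most $2$ in absolute value. The number of main rows is

$$n_1=\binom Jp2^{p-1}q\,B^{p-f}=O\big(m^{(p-f)/(p+f)}\big).$$

**The additional rows.** These adjust the norms and the coherence. Let $n_0=\lceil16\mu^{-2}\log m\rceil$. By Hoeffding's inequality and a union bound, there are $m$ vectors in $\{\pm1\}^{n_0}$ whose pairwise inner products are at most $\mu n_0/2$ in absolute value. Let $n_2$ be the least multiple of $n_0$ with $n_2\ge128p^2n_1/\mu$. Repeating coordinates gives vectors $\zeta_j\in\{\pm1\}^{n_2}$ with $|\zeta_i^T\zeta_j|\le\mu n_2/2$ for $i\ne j$. Since $f<p$, $n_1$ grows like a positive power of $m$, and $n_2=O(n_1)$.

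Put $\beta=1/(4p)$ and $\Lambda=\beta\sqrt{n_2}$, so that $\Lambda^2\ge8n_1/\mu$. The main part of each column has squared norm at most $4n_1$. Append $\beta_j\zeta_j$ to column $j$, with $\beta_j\in[0,\beta]$ chosen to make its norm equal to $\Lambda$. Call the result $\hat A$, and let $A=\hat A/\Lambda$. The atoms of $A$ have unit norm, and

$$M\le 4n_1/\Lambda^2+\mu/2\le\mu .$$

After dividing $y$ by $\rho\Lambda$, the problem of Lemma 1 is to maximize $F_s(y)$ subject to $\|\hat Ay+v\|_\infty\le1$, where $v=w/\rho$. We first verify the conditions of Lemma 3 for $v=0$.

**The selected rows and atoms.** Let $S=\{i_1,\dots,i_p\}$ be regular, with $i_\nu$ in $g_\nu$ and $g_1<\dots<g_p$. By symmetry we may assume that its signs have $s_1=1$, so that the pattern defines a block. Let $R$ consist of the $q$ rows of this block obtained by taking, for each type $l$, the vector $z=(\pi_l(i_\nu))_{\nu>f}$. We use the constraints $(\hat Ay+v)_R\le\mathbf 1$.

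For $\nu\le f$, let $t_\nu=t(i_\nu)$ and let $i'_\nu$ be the next index in the same group. Let $T$ consist of $S$ and these $f$ indices. Put

$$\omega_\nu=\begin{cases}t_\nu(t_\nu+1)&\nu\le f,\\ 1&\nu>f,\end{cases}\qquad \kappa=\Big(\delta+\sum_{\nu=1}^p\frac1{\omega_\nu}\Big)^{-1}.$$

Then $\sum_\nu\kappa/\omega_\nu=1-\delta\kappa$. Since $f<p$, we also have $1/(p+1)\le\kappa\le1$.

**The primal vector.** Let $y$ vanish outside $T$, with

$$y_{i_\nu}=\frac{s_\nu\kappa}{t_\nu},\quad y_{i'_\nu}=-\frac{s_\nu\kappa}{t_\nu+1}\quad(\nu\le f),\qquad y_{i_\nu}=s_\nu\kappa\quad(\nu>f). \tag{9}$$

The sum of $y$ over $g_\nu$ is $s_\nu\kappa/\omega_\nu$, and $\|y\|_1\le2p\kappa$. For $\nu\le f$,

$$\sum_{j\in g_\nu}t(j)\,y_j=0,\qquad -s_\nu\sum_{j\in g_\nu}t(j)^2y_j=\kappa .$$

We evaluate the components of $\hat Ay$.

• The row $(l,z)$ of the block of the pattern gives

$$(1-\delta\kappa)+\delta\kappa-\delta\kappa\sum_{\nu>f}(\pi_l(i_\nu)-z_\nu)^2 .$$

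This equals $1$ for the rows in $R$ and lies in $[0,1-\delta\kappa]$ for the others.

• A row of another block gives $\sum_\nu\chi_\nu\kappa/\omega_\nu$, up to an error of at most $\delta L^2\|y\|_1\le\kappa/(2L^2)$. Here the $\chi_\nu\in\{0,\pm1\}$ are neither all equal to $1$ nor all equal to $-1$. Since $\omega_\nu\le L^2$, the absolute value of the result is at most $1-\kappa/(2L^2)$.

• An additional row gives at most $\beta\|y\|_1\le1/2$ in absolute value.

Thus $y$ is feasible, the constraints in $R$ are tight, and all the others have slack at least $\delta\kappa$.

**The dual vector.** Index $R$ by the types. For $\nu\le f$ let $\tau_\nu=(2t_\nu+1)/(2L)$, which lies in $(0,1)$ because $t_\nu\le L-1$. Let $d$ vanish outside $R$, with

$$d_\nu=(1-\tau_\nu)\frac\kappa{\omega_\nu},\quad d_{p+\nu}=\tau_\nu\frac\kappa{\omega_\nu}\quad(\nu\le f),\qquad d_\nu=\kappa\quad(f<\nu\le p).$$

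These $q$ weights are positive and their sum is $1-\delta\kappa$. For $j$ in $g_\nu$, substitution gives

$$s_\nu\,\hat a_j^Td=\begin{cases}1-\dfrac{\delta\kappa}{\omega_\nu}\,(t(j)-t_\nu)(t(j)-t_\nu-1)&\nu\le f,\\[3mm] 1-\delta\displaystyle\sum_{l=1}^qd_l\,(\pi_l(j)-\pi_l(i_\nu))^2&\nu>f.\end{cases}$$

Since the positions are integers and the addresses are distinct, this equals $1$ for $j\in T$ and lies in $(0,1)$ otherwise. Outside the $p$ groups, $\hat a_j^Td=0$. By (9), $d$ satisfies the requirements of Lemma 3.

**Invertibility.** Let $\hat A_{RT}$ be the submatrix with rows in $R$ and columns in $T$, and suppose that $\hat A_{RT}u=0$. For $\nu\le f$, subtracting row $\nu$ from row $p+\nu$ gives $t_\nu u_{i_\nu}+(t_\nu+1)u_{i'_\nu}=0$. So $u$ has the form (9), with $\kappa$ replaced by a number $\kappa_\nu$ in each group. Row $\nu\le p$ then reads

$$\sum_{\nu'}\kappa_{\nu'}/\omega_{\nu'}+\delta\kappa_\nu=0 .$$

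The $\kappa_\nu$ are therefore all equal, and hence zero.

**Adding the noise.** The entries of $\hat A_{RT}$ are integer multiples of $\delta$, bounded by $2$. Thus $|\det\hat A_{RT}|\ge\delta^q$, and Cramer's rule bounds the entries of $\hat A_{RT}^{-1}$ by a fixed power of $m$. Replace $y_T$ by $y_T-\hat A_{RT}^{-1}v_R$, which keeps the constraints in $R$ tight.

At $v=0$, the other slacks and the absolute values of the components in (9) are at least $\delta/(p+1)$. If $\|v\|_\infty\le m^{-C}$ with $C$ large enough, the new vector is therefore feasible, has the same signs, and has components bounded by $2$. Lemma 3 applies with the same $d$.

In the original scale, the maximizer has components bounded by $2\rho\Lambda=O(\rho\sqrt m)$. Lemma 1 now gives Theorem 2. $\square$

**Remark.** On each group, every main row is a combination of the functions $1,t,t^2,\pi_l,\pi_l^2$. The rank of $A$ is thus $O(\log m)$. In an orthonormal basis of its range, $A$ becomes a dictionary with $O(\log m)$ rows and the same coherence, and (ELP) becomes a criterion (PLP). The exponent of $N$ in (3) is therefore attained by (PLP) with only $O(\log m)$ observations.

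**Remark.** For $f=p$ the exponent is zero, and $n=2J$ rows do suffice if no condition is put on $M$. Give each group its own coordinate plane. Place its atoms on the unit circle, at angles in $(0,\pi/4)$ that decrease with the position. For an atom $a_i$ with successor $a_{i'}$, the solution of $y_ia_i+y_{i'}a_{i'}=(1,1)^T$ has $y_i>0>y_{i'}$. The vector $d$ of this plane with $a_i^Td=a_{i'}^Td=1$ has positive components, and $|a_j^Td|<1$ for all other atoms. Combining the planes with the appropriate signs, Lemma 3 shows that every regular support is $p$-retrieved when $w/\rho$ is small enough.

## 6. THE SPECIAL CASE OF GAUSSIAN MATRICES

The construction needs many atoms to be in convex position when restricted to a few rows. Gaussian matrices lack this property.

**Proposition 2.** *Fix $p\ge1$, $f\ge0$ and $\alpha<p/(p+f)$. Let $A$ have independent standard Gaussian entries and $n\le m^\alpha$ rows, and let $S$ be a given support of size $p$. With probability tending to one as $m\to\infty$, no pattern on $S$ is $f$-retrieved by (ELP), for any $\rho$ and any generic noise.*

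*Proof.* Put $q=p+f$ and choose $\eta\in(0,1)$ with $\alpha q<p(1-\eta)^2$. With probability tending to one, every unit vector $d$ with at most $q$ nonzero components satisfies

$$\max_j|a_j^Td|\ge(1-\eta)\sqrt{2\log m}. \tag{10}$$

Indeed, these vectors have a net of mesh $\eta/(6\sqrt q)$, built separately on each set of at most $q$ coordinates, with $O(n^q)$ points. At a given point of the net, the maximum is below $(1-\eta/2)\sqrt{2\log m}$ with probability at most $\exp(-m^{\eta'})$, for some $\eta'>0$. Moreover all entries of $A$ are bounded by $3\sqrt{\log m}$ with probability tending to one. This gives (10).

If a pattern on $S$ is $f$-retrieved, then (6) provides such a vector $d$ for which every $i\in S$ attains the maximum in (10). The restrictions of these $p$ atoms to some set of at most $q$ rows then all have squared norm at least $2(1-\eta)^2\log m$. For one set of rows this has probability at most $m^{-p(1-\eta)^2+o(1)}$, and there are $O(m^{\alpha q})$ sets. $\square$

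## 7. CONCLUSIONS

The guarantee (1) for (QP) has no counterpart for (ELP). Fix $p$ and a fraction strictly between $0$ and $1$. To retrieve that fraction of the supports in generic noise with at most $f\le p$ false atoms, a number of rows of order $m^{(p-f)/(p+f)}$ is necessary, and it is sufficient when the noise is small. The lower bound depends on the constraint only through its number of inequalities.

The lower bound holds for all $p$ and all noise levels. The construction is more limited: its constant grows rapidly with $p$, it omits a small fraction of the supports, and it needs the noise to be smaller than $\rho$ by a power of $m$. We do not know whether the same exponent can be reached on all supports, or with a noise comparable to $\rho$.

## 8. APPENDIX

**Proof of Lemma 2.** Among the constraints that are tight at $X^*$, let $R$ be a maximal set with linearly independent rows in $U$.

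Suppose that $U_RA_Tu=0$ with $u\ne0$, and complete $u$ by zeros. Then $X^*+\tau u$ is feasible for small $\tau$ of either sign, and its $\ell_1$ norm is affine in $\tau$. This contradicts uniqueness, so $U_RA_T$ has full column rank.

The vector $y$ vanishes outside $T$, and tightness gives the equation in (5). By (4), $U_RA_T$ has rank $|R|$, and is thus square and invertible. If $y_j=0$ for some $j\in T$, the same equation would contradict (4) for the pair $(R,T\setminus\{j\})$.

Write (PLP) as a linear program in the positive and negative parts of $X$. Its solution is unique. By the theorem of Goldman and Tucker (1956), a solvable linear program has a strictly complementary pair of primal and dual solutions. Hence there is a combination $d$ of the tight rows of $U$ with $a_j^Td=\sigma_j$ on $T$ and $|a_j^Td|<1$ outside $T$. By the choice of $R$, $d=U_R^T\lambda$ for some $\lambda$, which gives (6). $\square$

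**Proof of Lemma 3.** For every $y'\in\mathcal Y$,

$$F_s(y')\ \le\ d^TAy'\ \le\ \lambda^T(c_R-U_Rw),$$

and both are equalities at $y'=y$. Equality in the first forces $y'$ to vanish outside $T$. Equality in the second forces $U_RAy'=c_R-U_Rw$, because $\lambda$ is positive. Since $U_RA_T$ is invertible, $y'=y$. $\square$
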